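# Finite Termination of Iterative Projections for Real Phase Retrieval: A Near-Linear Design and a Quadratic Lower Bound in General Position

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how few steps the iterative projection (Kaczmarz) algorithm for phase retrieval can take when its measurement vectors are designed. With independent Gaussian vectors, its error decays along an ODE limit and never vanishes. For real noiseless measurements, we construct one fixed sequence of $O(N\log^2N)$ vectors in $\mathbb R^N$ on which a single pass of the unmodified algorithm returns the signal exactly, up to sign, for every signal and every initial point. This length is optimal up to the factor $\log^2N$. Vectors in general position are far worse: $N^2$ of them are necessary even for exact recovery from within a fixed small relative error, and for that local task $N^2$ suffice. In $\mathbb C^N$ with $N\ge2$, every finite sequence fails to give exact recovery near almost every signal.**

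## I. Introduction

We wish to recover $x^*\in\mathbb R^N$, up to sign, from

$$y_k=|a_k^Tx^*|,\qquad k=1,\dots,M. \tag{1}$$

Li, Gu, and Lu [1] and Wei [2] proposed projecting onto one equation at a time:

$$x_k=x_{k-1}+\frac{y_k\operatorname{sgn}(a_k^Tx_{k-1})-a_k^Tx_{k-1}}{\|a_k\|^2}\,a_k. \tag{2}$$

The analysis in [1] concerns a single pass over independent Gaussian vectors. It reduces the error to a 2D Markov process, whose limit as $N\to\infty$ solves two ODEs.

Later work established local linear convergence in the real case [3]–[5] and in the complex case [6]. Tan and Vershynin [7] removed the need for an initialization. For large $N$, a fixed signal, and a fixed start of comparable norm, they showed that $O(N\log(N/\varepsilon))$ independent uniformly distributed vectors give relative error $\varepsilon$ with constant probability. All of these results use random vectors and describe an error that decays geometrically.

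A separate line of work designs the measurements. Injectivity of (1) up to sign requires $2N-1$ vectors, and that many generic vectors suffice [8]. Expander graphs and sparse-graph codes lead to efficient recovery schemes [9], [10]. These schemes use their own decoders, which store the measurements and compare them.

In this paper we keep the algorithm of [1] and ask how far its performance can be improved through the vectors alone. If the signs were known, $N$ orthogonal vectors would give the exact answer. Without them, some signal makes any given measurement so small that its sign is guessed wrongly, and the resulting error can corrupt later signs.

Our main contribution is to show that this propagation can be stopped at nearly linear cost. One sequence of $O(N\log^2N)$ vectors makes (2) terminate at $\pm x^*$ for all $x^*$ and all $x_0$ [see Proposition 3]. We are not aware of an earlier finite termination guarantee for (2) that is uniform over signals, even with a good initialization. We also show that linear dependencies among the vectors are essential: in general position, $N^2$ steps are needed [see Proposition 4]. Generic vectors, which are optimal for injectivity, thus lose a factor of nearly $N$ for this algorithm.

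Section II fixes the setting. Section III gives the construction. Section IV proves the lower bound and shows that finite termination has no complex analogue.

Our results assume exact arithmetic and, apart from Remark 2, noiseless data. The construction uses the probabilistic method, and its constants are large.

## II. Iterative Projections with Designed Measurements

The update (2) is unchanged when $a_k$ is rescaled, so we take unit vectors. We allow $\operatorname{sgn}(0)$ to be either $+1$ or $-1$ at each step, and our guarantees hold for all such choices.

A sequence $a_1,\dots,a_M$ is *exact* if $x_M=\pm x^*$ for all $x^*$ and $x_0$. It is *locally exact* if, for some $\rho>0$, this holds whenever $\|x_0-x^*\|\le\rho\|x^*\|$. The radius $\rho$ may depend on the sequence but not on the signal.

*Example 1:* In $\mathbb R^2$, the sequence $(1,0),(0,1),(1,1)/\sqrt2,(1,-1)/\sqrt2$ is exact. Let $x^*=(u,v)$. After two steps the iterate is $\pm(u,v)$ or $\pm(u,-v)$. In the second case, $(a^Tx)(a^Tx^*)$ has the same value for each of the last two vectors. If this value is nonzero, their signs are both right or both wrong. If it is zero, one of the two measurements vanishes. Either way the output is $\pm x^*$.

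We write $v_X$ for the orthogonal projection of $v$ onto a subspace $X$, and $\oplus$ for orthogonal sums. A *program in $X$* is a finite sequence of unit vectors in $X$. Running (2) on it changes only $x_X$, in a way that depends only on $x_X$ and $x^*_X$. When analyzing a program in $X$, we therefore treat $X$ as the whole space and omit the immediate case $x_X^*=0$.

The error before a program is $e=x-x^*$, and the error after it is $e^+$. Since the data do not distinguish $x^*$ from $-x^*$, every statement also holds for $-x^*$.

A step along $a$ is *wrong* if $a^Tx^*\neq0$ and the step uses the opposite sign. A step that is not wrong gives $a^Te^+=0$. A wrong step satisfies

$$a^Te^+=-2a^Tx^*,\qquad |a^Tx^*|\le|a^Te|. \tag{3}$$

In particular, a zero error stays zero. A *sweep* of $X$ runs through an orthonormal basis of $X$. Its steps do not interact, so

$$\|e_X^+\|\le2\min\{\|e_X\|,\|x_X^*\|\}. \tag{4}$$

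A program in $X$ has *depth* $d$ if it consists of $d$ sweeps of subspaces of $X$. Its length is then at most $d\dim X$, and it multiplies $\|e\|$ by at most $2^d$. Unspecified constants are absolute.

## III. Exact Recovery in Nearly Linearly Many Steps

A subspace on which the signal is large relative to the error provides reliable signs. A subspace on which the signal is negligible is also useful, because it provides room for the redundancy of an error-correcting code. We do not know in advance which case occurs, and the construction uses each subspace in both ways in turn.

### A. Local Contraction

We begin with a standard net argument, of the kind used for erasure-robust frames [11].

*Lemma 1:* Let $\eta\in(0,1)$, $L_0=\lceil2/\eta\rceil$, and $L\ge L_0$. There is $\gamma=\gamma(\eta,L)\in(0,1)$ such that, for every $n$, independent Haar matrices $U_1,\dots,U_L\in O(n)$ have the following property with probability at least $3/4$. For every $x$, all but fewer than $L_0$ indices $i$ are *good for $x$*, meaning that

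$$\|(U_ix)_F\|\ge\gamma\|x\|\quad\text{for every coordinate set }F\text{ with }|F|\ge\eta n.$$

*Proof:* Fix a unit vector $x$ and a set $F$ of size $t=\lceil\eta n\rceil$. The vector $U_ix$ is distributed as $g/\|g\|$ with $g$ standard Gaussian. This direction is independent of $\|g\|$, and $\Pr(\|g\|^2\le2n)\ge1/2$. Bounding the Gaussian density by its maximum gives, for $5\gamma\le\sqrt\eta$,

$$\Pr(\|(U_ix)_F\|\le2\gamma)\le2\Pr(\|g_F\|\le2\gamma\sqrt{2n})\le2(5\gamma/\sqrt\eta)^{\eta n}.$$

Take a union bound over a $\gamma$-net of the sphere, over the sets of $L_0$ indices, and over a set $F$ for each index. Since $\eta L_0\ge2$, the failure probability is at most

$$2^L(3/\gamma)^n\big[2^{n+1}(5\gamma/\sqrt\eta)^{\eta n}\big]^{L_0}\le2^L\big(75\cdot4^{L_0}\gamma/\eta\big)^n.$$

This is below $1/4$ for small $\gamma$. ■

*Lemma 2:* There is an absolute $\delta\in(0,1/2]$ with the following property. For every $X$ and $\varepsilon\in(0,1/2]$, there is a program $\mathrm{Contract}(X,\varepsilon)$, consisting of $O(\log(1/\varepsilon))$ sweeps of $X$, such that

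$$\|e_X\|\le\delta\|x_X^*\|\quad\Longrightarrow\quad\|e_X^+\|\le\varepsilon\|e_X\|.$$

*Proof:* Let $n=\dim X$. Apply Lemma 1 with a small absolute $\eta$ and $L=4L_0$. We also require an uncertainty principle, as in [12]: for each $i<L$, every submatrix of $U_{i+1}U_i^T$ with at most $t=\lfloor\eta n\rfloor$ rows and columns has norm at most $1/16$.

This requirement is empty if $t=0$. Otherwise $n\ge1/\eta$. For fixed unit vectors $p,q$ and a Haar matrix $U$, we have $\Pr(|p^TUq|>1/32)\le2e^{-n/2048}$. Using $1/4$-nets of the $t$-dimensional coordinate spheres, the requirement fails with probability at most

$$2L(9en/t)^{2t}e^{-n/2048}\le2Le^{-n/4096}\le 2Le^{-1/(4096\eta)}<1/4,$$

provided $\eta$ is small enough. Fix matrices with both properties, set $\delta=2^{-L}\gamma$, and sweep the rows of $U_1,\dots,U_L$ in order.

By (4), the error before each sweep is less than $\gamma\|x^*\|$. By (3), the set $F_i$ of wrong steps in sweep $i$ then satisfies $\|(U_ix^*)_{F_i}\|<\gamma\|x^*\|$. Hence $|F_i|<\eta n$ whenever $i$ is good for $x^*$.

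Suppose that $i$ and $i+1$ are both good. The error $e$ after sweep $i$ is supported on $F_i$ in the $i$th basis. The next sweep therefore leaves an error of norm at most $2\|(U_{i+1}e)_{F_{i+1}}\|\le\|e\|/8$. At least $L/2$ sweeps contract in this way, and every other sweep expands by at most $2$. The overall factor is at most $2^{-L}\le1/2$. Repeat the whole sequence $\lceil\log_2(1/\varepsilon)\rceil$ times. ■

From now on, the iterate is *close on $X$* if $\|e_X\|\le\delta\|x_X^*\|$.

### B. Arbitrary Initial Points

Closeness can be spread from any subspace that carries a fixed share of the signal.

*Lemma 3:* Let $\kappa\in(0,1]$, let $\ell$ be an integer, and let $Y\subseteq X$ satisfy $\dim X\le\ell\dim Y$. There is a program $\mathrm{Spread}(Y,X,\kappa)$ in $X$, of depth at most a constant $d(\kappa,\ell)$, with the following property. If the iterate starts close on $Y$ and $\|x_Y^*\|\ge\kappa\|x_X^*\|$, then it ends close on $X$.

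*Proof:* Normalize $\|x^*\|=1$. First sweep the orthogonal complement of $Y$ in $X$, so that $\|e\|\le2$. Split this complement into at most $\ell$ orthogonal pieces $Z$, each of dimension at most $\dim Y$.

Let $\sin\theta=\delta\kappa/8$. For each $Z$, form a subspace $Y_Z$ by rotating $\dim Z$ orthonormal vectors of $Y$ through the angle $\theta$ toward an orthonormal basis of $Z$. The orthogonal projectors satisfy $\|P_{Y_Z}-P_Y\|=\sin\theta$.

Run $\mathrm{Contract}(Y,\varepsilon)$. Then, for each $Z$ in turn, repeat $J$ times the pair $\mathrm{Contract}(Y_Z,\varepsilon)$, $\mathrm{Contract}(Y,\varepsilon)$. Here $\varepsilon\le\sin\theta$.

Every call starts close on its subspace. This holds for the first call by assumption. If it holds up to a call on $H$, then afterwards $\|e\|\le2$ and $\|e_H\|\le2\varepsilon$. For the next subspace $H'$,

$$\|e_{H'}\|\le2\varepsilon+2\sin\theta\le\delta\kappa/2,\qquad\|x^*_{H'}\|\ge\kappa-\sin\theta\ge\kappa/2.$$

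A call on $H$ thus acts on $e$ as $I-P_H$, up to an additive vector of norm at most $2\varepsilon$. On $Y^\perp$, the map $(I-P_Y)(I-P_{Y_Z})$ multiplies the $Z$-component by $\cos^2\theta$ and fixes the rest. The final error is therefore at most $2\cos^{2J}\theta+2\varepsilon(2\ell J+1)$. Choose $J$, and then $\varepsilon$, to make this at most $\delta$. ■

The next recursion follows the pattern of recursive consensus protocols [13]. Each half of the space tries to impose its sign, and neither can undo an agreement already reached.

*Proposition 1:* If $\dim X=n$, there is a program $\mathrm{Align}(X)$ of length $O(n\log2n)$ such that:

1. from every initial point, it ends close on $X$ to $x^*$ or to $-x^*$;
2. if it starts close on $X$ to $x^*$, it ends close on $X$ to $x^*$.

*Proof:* For $n=1$, one step suffices. Otherwise split $X=Y_1\oplus Y_2$ with dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put $d=d(1/2,3)$ and $\varepsilon=2^{-d}\delta/4$. For $i=1,2$, phase $i$ runs

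$$\mathrm{Contract}(X,\varepsilon),\quad\mathrm{Align}(Y_i),\quad\mathrm{Contract}(Y_i,\varepsilon),\quad\mathrm{Spread}(Y_i,X,1/2).$$

Normalize $\|x^*\|=1$ and argue by induction on $n$. If $\|x^*_{Y_i}\|\ge1/2$, then Lemmas 2 and 3 show that phase $i$ ends close to $x^*$ or $-x^*$, whatever its input. At least one phase is of this kind.

It remains to show that each phase preserves closeness to $x^*$. Its first call gives $\|e\|\le\varepsilon\delta$. If $\|x^*_{Y_i}\|\ge\varepsilon$, the iterate is close on $Y_i$, and the next two calls leave $\|e_{Y_i}\|\le\varepsilon$. Otherwise (4) shows that they leave $\|e_{Y_i}\|\le2\varepsilon$. In both cases $\|e\|\le3\varepsilon$, and the last call increases this to at most $2^d\cdot3\varepsilon\le\delta$.

The length obeys $G(n)\le G(\lfloor n/2\rfloor)+G(\lceil n/2\rceil)+O(n)$, which gives the stated bound. ■

Together with Lemma 2, this gives relative error $\varepsilon$ in $O(N\log(N/\varepsilon))$ steps. The order is the same as in [7], but the guarantee covers all signals and starts at once.

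### C. Exact Recovery in Bounded Dimension

Vectors in $\mathbb R^n$ are in *general position* if any $n$ or fewer of them are linearly independent.

*Lemma 4:* The concatenation of $n$ orthonormal bases of $\mathbb R^n$ whose union is in general position is locally exact. For a small enough radius, its output is $+x^*$.

*Proof:* Call the bases $B_1,\dots,B_n$. The continuous function $\max_j\min_{b\in B_j}|b^Tx|$ is positive on the unit sphere, since no nonzero $x$ is orthogonal to one vector from each basis. Let $\mu>0$ be its minimum. If $\|e\|\le2^{-n}\mu\|x^*\|$, then by (4) the error before every sweep is less than $\mu\|x^*\|$. By (3), some sweep has no wrong step, and that sweep removes the error. ■

Independent Haar bases satisfy this hypothesis almost surely. Define $\mathrm{Solve}(X)$ to be $\mathrm{Align}(X)$, followed by a sufficiently strong contraction, followed by such bases. Its length depends only on $\dim X$. It always outputs $x_X=\pm x_X^*$, and the sign is $+$ if it starts close on $X$.

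For $\{0\}\neq Y\subseteq X$, define $\mathrm{Vote}(Y,X,\kappa)$ to be $\mathrm{Spread}(Y,X,\kappa/2)$ followed by $\mathrm{Solve}(X)$. Its length is bounded in terms of $\kappa$ and $\dim X$, and it too always outputs $\pm x_X^*$.

*Lemma 5:* Suppose that $s\in X$ and $\lambda\ge0$ satisfy

$$\|x_X^*-s\|\le\lambda,\qquad\|s_Y\|\ge\kappa\|s\|,\qquad\|e_Y\|\le\tfrac\delta2\|s_Y\|+\lambda.$$

Then $\mathrm{Vote}(Y,X,\kappa)$ leaves $\|e_X^+\|\le10\lambda/(\delta\kappa)$.

*Proof:* Suppose first that $\|s_Y\|\ge4\lambda/\delta$. Then $\|x_Y^*\|\ge\frac34\|s_Y\|$ and $\|e_Y\|\le\frac34\delta\|s_Y\|$, so the iterate is close on $Y$. Also $\|x_X^*\|\le(\frac1\kappa+\frac14)\|s_Y\|\le\frac2\kappa\|x_Y^*\|$. Lemma 3 applies, and $e_X^+=0$.

Otherwise, $\|e_X^+\|\le2\|x_X^*\|\le2(4\lambda/(\delta\kappa)+\lambda)$. ■

### D. Signals Near a Known Subspace

We now make the projections simulate the parallel decoder of Sipser and Spielman [15]. We use Gallager's random ensemble [14], and include the usual expansion argument for completeness.

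*Lemma 6:* Let $\beta=\delta^2/16$. There are an integer $D$ and $\alpha\in(0,1)$ such that, for every $p$ divisible by $2D$, there are $D$ partitions of $\{1,\dots,p\}$ into classes of size $2D$, called *checks*, with the following property. For a set $F$, let $F'$ consist of those $j$ for which more than $\beta D$ of the checks containing $j$ meet $F\setminus\{j\}$. If $|F|\le\alpha p$, then $|F'|\le|F|/2$.

*Proof:* Take $D=\lceil12/\beta\rceil$ and independent uniform partitions. For a set $G$ of size $g\le2\alpha p$, let $r(G)$ be $Dg$ minus the number of checks meeting $G$.

Reveal the positions of the elements of $G$ one at a time in each partition. For small $\alpha$, each lands in an occupied check with conditional probability at most $4Dg/p\le1$. Since $\beta D/6\ge2$, the probability that some set of size $g$ has $r(G)\ge\beta Dg/6$ is at most

$$(ep/g)^g\,2^{Dg}(4Dg/p)^{2g}=(16e\,2^DD^2g/p)^g\le3^{-g}.$$

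We may therefore fix partitions with $r(G)<\beta D|G|/6$ whenever $1\le|G|\le2\alpha p$.

Suppose $|F'|>|F|/2$, so that $F$ is nonempty. Choose $F''\subseteq F'$ of size $\lceil|F|/2\rceil$ and put $G=F\cup F''$. Count the pairs $(j,c)$ in which $j\in G\cap c$ and the check $c$ contains at least two elements of $G$. There are more than $\beta D|F''|\ge\beta D|G|/3$ of them, but at most $2r(G)$. This is a contradiction. ■

*Proposition 2:* There is an absolute $\Lambda\ge2$ with the following property. Let $S\subseteq X$, $n=\dim X$, $1\le\dim S\le n/\Lambda$, and $\varepsilon\in(0,1/2]$. There is a program $\mathrm{Decode}(S,X,\varepsilon)$ in $X$, of length $O(n\log(n/\varepsilon))$, that from every start close on $X$ gives

$$\|e_X^+\|\le\varepsilon\operatorname{dist}(x_X^*,S). \tag{5}$$

*Proof:* Let $m=\dim S$ and $\eta=\alpha/2$. With $L_0$ as in Lemma 1, fix a multiple $L$ of $D$ with $L\ge L_0/\eta$. Set $p=2Lm$ and $\Lambda=4D^2L$. We call $1,\dots,p$ *variables*.

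*Step 1: The code.* Lemma 6 gives $p/2$ checks. Choose a $p/2$-dimensional space of vectors $z\in\mathbb R^p$ satisfying

$$\sum_{i\in c}z_i=0\quad\text{for every check }c. \tag{6}$$

In a basis matrix for this space, choose a set $I$ of $p/2$ rows with largest absolute determinant. By Cramer's rule, every $z_I\in\mathbb R^I$ extends linearly to a solution of (6) with $|z_j|\le\|z_I\|_1$ for all $j$.

For $w\in\mathbb R^m$, take $z_I=(U_1w,\dots,U_Lw)$, with the matrices from Lemma 1. Call $i\in I$ *small* if $|z_i|<\gamma\|w\|/\sqrt m$. A basis that is good for $w$ contributes fewer than $\eta m$ small variables. There are thus at most $L_0m+\eta Lm\le\eta p$ small variables in all.

Introduce one coordinate $(i,c,j)$ for each check $c$ and each ordered pair $i,j\in c$, allowing $i=j$. This gives $2D^2p=\Lambda m$ coordinates. Encode $w$ by the vector $s$ with

$$s_{(i,c,j)}=z_i,$$

padded with zeros to length $n$. The encoded vectors form an $m$-dimensional subspace. Choose orthonormal coordinates in $X$ in which this subspace is $S$.

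From now on, let $s=x_S^*$ and $\tau=\|x^*-s\|$. Since $|z_j|\le L\sqrt m\|w\|$, we have $\|s\|=O(m\|w\|)$. Hence, for an absolute $c_0>0$, every $i\in I$ that is not small satisfies

$$|z_i|\ge c_0n^{-3/2}\|s\|. \tag{7}$$

*Step 2: The blocks.* Define coordinate subspaces as follows.

- The *variable block* $X_i$ is spanned by all coordinates $(i,c,j)$ with first entry $i$. Its subspace $Y_i$ is spanned by the $D$ coordinates $(i,c,i)$.
- For $j\in c$, the *check block* $X_{c,j}$ is spanned by the coordinates $(i,c,j)$ with $i\in c$. Its subspace $Y_{c,j}$ omits the coordinate $(j,c,j)$.

Each family of blocks partitions the non-padding coordinates. With $\kappa=(2D)^{-1/2}$,

$$\|s_{Y_i}\|=\sqrt D\,|z_i|=\kappa\|s_{X_i}\|,\qquad\|s_{Y_{c,j}}\|\ge\kappa\|s_{X_{c,j}}\|. \tag{8}$$

The inequality follows from (6) and Cauchy–Schwarz. Put $K=10/(\delta\kappa)$, and call variable $i$ *$\lambda$-clean* if $\|e_{X_i}\|\le\lambda$.

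*Step 3: Initialization.* Run $\mathrm{Contract}(X,n^{-C})$ for a large absolute $C$, so that $\|e\|\le n^{-C}(\|s\|+\tau)$. Sweep the padding coordinates, leaving an error of at most $2\tau$ on them.

Fix a perfect matching between $I$ and its complement. For each matched pair $(i,i')$ with $i\in I$, run $\mathrm{Vote}(H,H,\kappa)$ on $H=X_i\oplus X_{i'}$. If $i$ is not small, (7) shows that Lemma 5 applies with $\lambda=\tau$. All but at most $2\eta p=\alpha p$ variables are now $K\tau$-clean.

*Step 4: Decoding rounds.* A round runs $\mathrm{Vote}(Y_{c,j},X_{c,j},\kappa)$ on every check block, and then $\mathrm{Vote}(Y_j,X_j,\kappa)$ on every variable block. Suppose that it starts with all variables outside $F$ being $\lambda$-clean, where $\lambda\ge\tau$ and $|F|\le\alpha p$.

If $c$ does not meet $F\setminus\{j\}$, then $\|e_{Y_{c,j}}\|\le\sqrt{2D}\lambda$. By (8) and Lemma 5, the check vote leaves an error of at most $K\sqrt{2D}\lambda$ at $(j,c,j)$. Every other check vote outputs plus or minus the signal on its block, so it leaves an error of at most $2|z_j|+2\tau$ at that coordinate.

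For $j\notin F'$, at most $\beta D$ checks are of the second kind. Before the variable votes, therefore,

$$\|e_{Y_j}\|\le2\sqrt{\beta D}\,|z_j|+\sqrt D\,(2\tau+K\sqrt{2D}\lambda)=\tfrac\delta2\|s_{Y_j}\|+O(\lambda).$$

By Lemma 5, every $j\notin F'$ ends the round $K'\lambda$-clean, for an absolute $K'\ge1$. Lemma 6 gives $|F'|\le|F|/2$. After $\lfloor\log_2p\rfloor+1$ rounds the exceptional set is empty, and $\|e\|\le n^{C_1}\tau$, where $C_1$ is absolute and does not depend on $C$.

*Step 5: Final contraction.* Each layer of votes consists of programs of bounded length in mutually orthogonal subspaces. It has length $O(n)$ and multiplies $\|e\|$ by at most a constant. All steps after the first contraction therefore multiply $\|e\|$ by at most $n^{C_2}$, with $C_2$ also independent of $C$.

Taking $C\ge C_2$ ensures that the iterate is still close on $X$. A final call to $\mathrm{Contract}(X,\varepsilon n^{-C_1})$ gives (5). The total length is $O(n\log(n/\varepsilon))$. ■

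### E. Arbitrary Signals

Proposition 2 gives exact recovery only for signals in $S$. For other signals, it leaves an error that is small relative to the part of the signal outside $S$. That part can then supply the signs for the next stage. The listing below repeats this argument on a shrinking subspace $W$. It describes a fixed list of vectors, and none of its choices depends on the data.

```
An Exact Measurement Sequence
  Align(R^N); Contract(R^N, 1/2); W ← R^N
  while dim W ≥ 2Λ do
      h ← ⌊dim W / (2Λ)⌋
      Split W = R ⊕ W' with dim R = h.
      Split W^⊥ = B_1 ⊕ ... ⊕ B_J with dim B_j ≤ h and J ≥ 1 minimal.
          (If W^⊥ = {0}, take J = 1 and B_1 = {0}.)
      for j = 1 to J do
          Decode(R ⊕ B_j, W ⊕ B_j, δ/(2N))
      end for
      W ← W'
  end while
  Solve(W)
  for each b in an orthonormal basis of W^⊥ do
      Solve(W ⊕ span{b})
  end for
```

*Proposition 3:* For every $N\ge2$, there is a sequence of $M=O(N\log^2N)$ vectors in $\mathbb R^N$ such that (2) gives $x_M=\pm x^*$ for every $x^*\in\mathbb R^N$ and every $x_0\in\mathbb R^N$.

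*Proof:* We show that the full error satisfies

$$\|e\|\le\tfrac\delta2\|x_W^*\| \tag{9}$$

each time the loop condition is tested. After replacing $x^*$ by $-x^*$ if necessary, Proposition 1 and Lemma 2 give (9) for $W=\mathbb R^N$.

Assume (9) at the start of a stage. The dimension condition of Proposition 2 holds because $\dim(R\oplus B_j)\le2h\le\dim W/\Lambda$. Moreover,

$$\operatorname{dist}(x^*_{W\oplus B_j},\,R\oplus B_j)=\|x^*_{W'}\|.$$

Before call $j$, the component $e_{B_j}$ has not changed during this stage, so its norm is at most $\frac\delta2\|x_W^*\|$. The same bound holds for $e_W$, either by (9) or by the previous call. The iterate is thus close on $W\oplus B_j$, and (5) gives

$$\|e^+_{W\oplus B_j}\|\le\frac{\delta}{2N}\|x^*_{W'}\|.$$

Later calls in this stage do not change $e_{B_j}$. Since $J\le N$, the stage ends with $\|e\|\le\frac\delta2\|x^*_{W'}\|$, which is (9) for $W'$.

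After the loop, every call to $\mathrm{Solve}$ acts on a subspace containing $W$. By (9) it starts close on that subspace, so it removes the error there and changes nothing else. These calls cover $\mathbb R^N$, and hence end with $e=0$.

To count the steps, consider a stage with $q=\dim W$. It has $h\ge q/(4\Lambda)$, so it makes $O(N/q)$ calls, each of length $O(q\log N)$. It reduces $q$ by a factor of at least $(1-1/(4\Lambda))^{-1}$. There are thus $O(\log N)$ stages, each of length $O(N\log N)$. The initial calls take $O(N\log N)$ steps. The final calls have dimension at most $2\Lambda$ and take $O(N)$ steps in total. ■

*Remark 1:* Apply one Haar rotation to the whole sequence, and give the vectors independent $\chi_N$-distributed lengths. The sequence remains exact, and each vector now has law $\mathcal N(0,I_N)$, as in [1]. Only the dependence among the vectors has changed. With independent Gaussian vectors, $N\ge2$, and a fixed $x_0\ne\pm x^*$, termination has probability zero, since it requires some $a_k$ to be parallel to a nonzero vector $x_{k-1}\mp x^*$.

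*Remark 2:* An exact sequence is stable under noise. If $y_k=|a_k^Tx^*|+\nu_k$, then $\min_\pm\|x_M\mp x^*\|\le C\|\nu\|$, where $C$ depends only on the sequence. To see this, fix the signs of all $a_k^Tx^*$ and all signs used in (2). The iterates are then linear in $(x^*,x_0,\nu)$, and the sign conditions are non-strict homogeneous linear inequalities. Setting $\nu=0$ violates them by $O(\|\nu\|)$. By Hoffman's error bound [16], the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. A noiseless run with the same signs therefore lies within $O(\|\nu\|)$, and that run is exact. We do not estimate how $C$ depends on $N$.

## IV. Limits of Finite Termination

### A. Vectors in General Position

The construction relies on repeated vectors and short linear dependencies. Some such dependencies must occur in every short exact sequence.

*Proposition 4:* Let $1\le r\le N$, and suppose that any $r$ or fewer of $a_1,\dots,a_M\in\mathbb R^N$ are linearly independent. If $M<rN$, then for every $\rho>0$ there is a nonempty open set of pairs $(x^*,x_0)$ with $\|x_0-x^*\|<\rho\|x^*\|$ and $x_M\ne\pm x^*$.

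In particular, the shortest locally exact sequence in general position has length exactly $N^2$.

*Proof:* Let $P_k=I-a_ka_k^T$. For $F\subseteq\{1,\dots,M\}$, let $Q_F$ be the product $P_M\cdots P_1$ with the factors indexed by $F$ omitted. Consider the polynomial matrix

$$T(t)=(P_M+t\,a_Ma_M^T)\cdots(P_1+t\,a_1a_1^T),\qquad\det T(t)=t^M.$$

Since $a_ka_k^T=I-P_k$, the coefficient of $t^j$ in $T(t)$ is a linear combination of matrices $Q_F$ with $|F|\le j$. If $Q_F=0$ whenever $|F|\le r-1$, then $t^r$ divides every entry of $T(t)$. It follows that $t^{rN}$ divides $t^M$, contrary to $M<rN$.

Choose $F$ of least size with $Q_F\ne0$, so that $|F|\le r-1$, and choose $e_0$ with $Q_Fe_0\ne0$. Define $e_k=e_{k-1}$ for $k\in F$, and $e_k=P_ke_{k-1}$ otherwise. By minimality, $a_k^Te_{k-1}\ne0$ for every $k\in F$.

The independence assumption provides vectors $w$ and $z\neq0$ such that

$$a_k^Tw=-\tfrac12a_k^Te_{k-1}\ \text{ and }\ a_k^Tz=0\quad(k\in F),\qquad a_k^Tz\ne0\quad(k\notin F).$$

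Take $x^*=w+uz$ and $x_0=x^*+e_0$, with $u$ large. We claim that $x_k=x^*+e_k$ for all $k$. For $k\in F$, we have $a_k^Tx_{k-1}=-a_k^Tx^*$, so the equation is already satisfied and the iterate does not move. For $k\notin F$, the term $u\,a_k^Tz$ makes the sign right, and the error is multiplied by $P_k$.

Thus $x_M=x^*+Q_Fe_0\ne\pm x^*$ for large $u$, while $\|e_0\|/\|x^*\|\to0$. No step evaluates $\operatorname{sgn}(0)$, so the failure persists in a neighborhood of $(x^*,x_0)$.

Taking $r=N$ gives the lower bound $N^2$, and Lemma 4 attains it. ■

### B. Complex Signals

For complex signals, (2) is used with $a_k^H$ in place of $a_k^T$ and with $\operatorname{sgn}(z)=z/|z|$. No design then gives finite termination, or even an output error of smaller order than the input error.

*Proposition 5:* Let $N\ge2$, and let $a_1,\dots,a_M\in\mathbb C^N$ be any unit vectors. For almost every $x^*$, there are $h\in\mathbb C^N$ and $c>0$ such that, starting from $x_0=x^*+th$,

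$$\min_\phi\|x_M-e^{\mathrm i\phi}x^*\|\ge ct\qquad\text{for all sufficiently small }t>0.$$

*Proof:* Identify $\mathbb C^N$ with $\mathbb R^{2N}$. Put $q_k=|a_k^Hx^*|^2$, $g_k=a_ka_k^Hx^*$, and $\xi=\mathrm ix^*$. For almost every $x^*$, all $q_k$ are positive. Step $k$ is then smooth near $x^*$, fixes $x^*$, and has real derivative $I-g_kg_k^T/q_k$.

Let $T$ be the ordered product of these derivatives. The vector $\xi$ spans the tangent line to the circle of solutions, so it suffices to find $h$ with $Th\notin\mathbb R\xi$.

Every $g_k$ is orthogonal to $\xi$ in $\mathbb R^{2N}$, so $\xi^TT=\xi^T$. If the range of $T$ lies in $\mathbb R\xi$, then $T=\xi\xi^T/\|x^*\|^2$. Clearing denominators gives

$$\|x^*\|^2\,(q_MI-g_Mg_M^T)\cdots(q_1I-g_1g_1^T)=q_1\cdots q_M\,\xi\xi^T.$$

Both sides are polynomial in the real coordinates of $x^*$, so equality on a set of positive measure would make this an identity. The quadratic form $\|x^*\|^2$ has rank $2N\ge4$ and is irreducible. It divides neither a form $q_k$, which has rank two, nor an entry of $\xi$, which is a nonzero linear form. The identity is therefore impossible. ■

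## V. Conclusions

For real noiseless signals, the geometric decay described by the ODE limit of [1] can be replaced by exact termination through the choice of measurement vectors alone. A single pass over $O(N\log^2N)$ designed vectors works for every signal and every start. Vectors in general position need $N^2$ steps even locally, and no finite design terminates near a typical complex signal in dimension at least two. For unrestricted real designs we have no superlinear lower bound, so it remains open whether the factor $\log^2N$ is necessary.
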